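# From Full-Rank to Rank-Deficient Bilinear and Linear-Quadratic Mixture Matrix Factorization: Exact Worst-Case Loss for Invertible Mixtures of Generic Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear Mixture Matrix Factorization (BMMF) is a blind source separation principle for observations that combine $M$ sources and their pairwise products. Deville proved that it is essentially unique when the mixing matrix has full rank $\widetilde M=M(M+1)/2$ and a family of source products of order up to four is linearly independent. The rank condition fails as soon as two sources do not interact. We determine what can be guaranteed at lower ranks. We consider noiseless mixtures with known $M$, any mixing function that is invertible almost everywhere, and more than $(M+2)\widetilde M$ generic samples. The *loss* of an exact factorization is the number of source dimensions that cannot be restored by affine processing of its estimates. If the rank $R$ exceeds $\lfloor (M+1)^2/4\rfloor$, the worst-case loss is the largest integer $k\le M/2$ such that $k(M-k)\le\widetilde M-R$. At that threshold and below it, the worst-case loss is $M$. Removing one observation can thus take the worst case from fewer than half of the dimensions lost to all of them. We obtain the corresponding formula for full linear-quadratic mixtures. Finally, explicit nonnegative sources show that order four cannot be replaced by order three in Deville's theorem.

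**Keywords:** nonlinear blind source separation, bilinear and linear-quadratic mixtures, matrix factorization, partial identifiability, rank deficiency, spurious solutions

## 1. Introduction

Blind source separation (BSS) estimates unknown signals from mixtures whose parameters are also unknown. In remote sensing, multiple reflections add products of source spectra to the usual linear terms [8]. A natural separation principle is then to factorize the observation matrix while constraining one factor to consist of estimated sources and their products. This is Bilinear Mixture Matrix Factorization (BMMF). Before designing algorithms for this principle, one needs to know which exact factorizations it admits.

Deville [3] showed that all of them yield the actual sources, up to scale and permutation, under two conditions. First, the observation matrix has rank $\widetilde M=M(M+1)/2$, where $M$ is the number of sources. Second, about $M^4/24$ source products, of order up to four, are linearly independent. Kervazo, Gillis and Dobigeon [7] pointed out that both conditions are demanding. In particular, the first requires every pair of materials to interact somewhere in the scene. Other earlier analyses are discussed in Appendix A.

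In this paper, we determine how far the rank condition can be relaxed. Missing interactions produce structured mixing matrices, so we seek guarantees that hold for *every* mixing matrix of a given rank whose mixing function is invertible almost everywhere. The source samples are generic, and their number exceeds $(M+2)\widetilde M$. The model is recalled in Section 2, and the loss of a factorization is defined in Section 3. Section 4 bounds this loss, and Section 5 constructs spurious solutions that attain the bound at every rank. For $M=10$ sources, where $\widetilde M=55$, the result reads:

| Rank | 47–55 | 40–46 | 35–39 | 32–34 | 31 | 10–30 |
|---|---|---|---|---|---|---|
| Worst-case number of lost dimensions | 0 | 1 | 2 | 3 | 4 | 10 |

The loss grows slowly until about half of the rank is missing, and then jumps to its maximum. The main difficulty is to rule out large losses above the threshold.

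Section 5 also shows that the second condition of [3] cannot be lowered to order three. Section 6 treats full linear-quadratic mixtures, and Section 7 concludes.

## 2. Bilinear mixing model

Let $M\ge2$. For a vector $s$ with $M$ entries, let $\phi(s)$ consist of the $M$ values $s_j$ followed by the products $s_js_k$ with $j<k$. The observations are

$$x(n)=f(s(n)),\qquad f=\widetilde A\phi,\qquad n=1,\dots,N, \tag{1}$$

where $s(n)\in\mathbb R^M$ and $\widetilde A$ is a real $P\times\widetilde M$ matrix. We call any map of the form $\widetilde A\phi$ a bilinear mixing function. The matrices with columns $s(n)$, $\phi(s(n))$ and $x(n)$ are denoted by $S$, $\widetilde S$ and $X$, so that $X=\widetilde A\widetilde S$. We set

$$R=\operatorname{rank}\widetilde A.$$

When $\widetilde S$ has full row rank, $R$ is also the rank of $X$, and may therefore be read from the data.

## 3. Separation principle and loss

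An *exact factorization* consists of a real $P\times\widetilde M$ matrix $\check A$ and a real $M\times N$ matrix $T$, with columns $t(n)$, such that

$$x(n)=\check f(t(n)),\qquad \check f=\check A\phi,\qquad n=1,\dots,N. \tag{2}$$

The rows of $T$ are the estimated sources. No other constraint is imposed on $\check A$ or $T$.

When $R<\widetilde M$, one cannot in general expect uniqueness up to scale and permutation. For instance, if $s_1s_2$ does not occur in $f$, then $s_1$ may be replaced by $s_1+s_2$. Such an indeterminacy leaves a linear BSS problem, for which many methods exist. We therefore measure only the part of the sources that is distorted nonlinearly.

Let $\mathcal L(S)$ be the span of the rows of $S$ and of the all-ones row, and define $\mathcal L(T)$ similarly. For $\dim\mathcal L(S)=M+1$, the *loss* of the factorization is

$$\delta=M+1-\dim\big(\mathcal L(S)\cap\mathcal L(T)\big). \tag{3}$$

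Exactly $M-\delta$ independent linear combinations of the sources are affine combinations of the estimates. If $\delta=0$, the sources are restored up to an invertible affine map. If $\delta=M$, no nonzero linear combination of them is restored.

## 4. Partial uniqueness of decomposition

### 4.1. Notations

We write $\tau(d)=\lfloor d^2/4\rfloor$, so that

$$\tau(d)=\tau(d-2)+d-1,\qquad \widetilde M=\tau(M)+\tau(M+1).$$

Linear spans are denoted by $\langle\cdot\rangle$. The proofs extend $f$ and $\check f$ to complex arguments. Closures are Zariski closures, and "generic" means outside a proper algebraic or analytic subset. The closure of $f(\mathbb C^M)$ is denoted by $Y$.

### 4.2. Assumptions

**Assumption 1.** *The mixing function is invertible almost everywhere: for almost every $s\in\mathbb R^M$, no other real vector has the same image under $f$.*

Without this assumption, even a known mixing function would not determine the sources. For example, if only the products $s_js_k$ are observed, the sign of each sample $s(n)$ may be changed independently.

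**Assumption 2.** *The number of samples satisfies $N>(M+2)\widetilde M$, and $S$ lies outside a set of measure zero that depends only on $\widetilde A$ and $N$.*

This exceptional set consists of the matrices with $\dim\mathcal L(S)<M+1$ and of those excluded in the proofs of Lemmas 1 and 2. For fixed $\widetilde A$, it is avoided with probability one whenever $S$ has a joint density. The sources need not be statistically independent, sparse or nonnegative.

### 4.3. From the samples to a change of variables

Under these assumptions, we first show that every exact factorization comes from a single algebraic correspondence.

**Lemma 1.** *The variety $Y$ has dimension $M$. For every exact factorization, it is also the closure of $\check f(\mathbb C^M)$.*

**Proof** If the Jacobian of $f$ had generic rank below $M$, the constant rank theorem would contradict Assumption 1. Hence $\dim Y=M$.

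By the primitive element theorem, there is a linear map $\pi:\mathbb C^P\to\mathbb C^{M+1}$ whose components generate the function field of $Y$. Each coordinate thus satisfies $V_i(\pi x)x_i=U_i(\pi x)$ on $Y$, for polynomials $U_i,V_i$ with $V_i\circ\pi$ not identically zero on $Y$.

Fix $i$ and let $g=(\pi f,f_i)$. The complex bilinear mixing functions $g'$ with $M+2$ outputs depend on $(M+2)\widetilde M$ parameters. Call $g'$ *bad* if the constructible set $\{s:g(s)\in g'(\mathbb C^M)\}$ has dimension below $M$. The pairs $(g',S)$ such that $g'$ is bad and all $s(n)$ lie in this set form a constructible set of dimension at most

$$(M+2)\widetilde M+N(M-1)<MN.$$

The real matrices $S$ that occur in such pairs therefore form a null set. We exclude it for every $i$.

For an exact factorization, $g'=(\pi\check f,\check f_i)$ is then not bad. The closure of its image is irreducible, has dimension at most $M$, and contains the image of $g$. The two images therefore have the same closure. It follows that $V_i(\pi\check f)\check f_i=U_i(\pi\check f)$ for all $i$, and that, for generic $t$, there is an $s$ with $\pi\check f(t)=\pi f(s)$ at which no $V_i$ vanishes. Then $\check f(t)=f(s)$. Thus $\check f(\mathbb C^M)$ is an $M$-dimensional subset of $Y$, and is dense in $Y$. $\blacksquare$

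**Lemma 2.** *For every exact factorization, there is a smooth irreducible variety $\Gamma\subset\mathbb C^M\times\mathbb C^M$ of dimension $M$ that contains all pairs $(s(n),t(n))$, on which $f(s)=\check f(t)$, and whose two projections have dense images.*

**Proof** Choose a dense Zariski open subset $U$ of $Y$, stable under complex conjugation, over which $f$ is a finite unramified covering. The real vectors at which invertibility fails form a semialgebraic null set. After removing the closure of its image from $U$, each real point of $U$ has at most one real preimage. Some real points of $U$ have exactly one, and nonreal preimages come in conjugate pairs. The degree of the covering is therefore odd. We exclude the null set of matrices $S$ for which some $x(n)$ lies outside $U$.

The set $\{(s,t):f(s)=\check f(t)\in U\}$ is a covering, of the same odd degree, of the Zariski open set $\check f^{-1}(U)$. Conjugation permutes its components and preserves their degrees. Hence some component $\Gamma$ has odd degree and is stable under conjugation. Its fiber over the real vector $t(n)$ contains a real point, which must be $(s(n),t(n))$. Its projection on $t$ is dense. Its projection on $s$ is dense too, because $f(s)=\check f(t)$ ranges over a dense subset of $Y$, by Lemma 1. $\blacksquare$

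Near a generic point, $\Gamma$ is the graph of a local biholomorphism $t=\psi(s)$. Any affine relation between $s$ and $\psi(s)$ holds on all of $\Gamma$, and hence at the samples. In particular, $\delta=0$ if $\psi$ is affine. We assume from now on that it is not.

Choose a base point where the second derivative of $\psi$ is nonzero. After a translation of $s$ and an affine change of $t$, we have, near the origin of $E=\mathbb C^M$,

$$\psi(s)=s+h_2(s)+O(\|s\|^3),$$

where $h_2\ne0$ is a homogeneous quadratic map. Define

$$m=\frac{t+s}{2},\qquad h=t-s.$$

We use $m$ as a local coordinate, so that $h(m)=h_2(m)+O(\|m\|^3)$. Let $H\subset E$ be the span of the values of $h$. A linear form in $t$ is affine in $s$ exactly when it vanishes on $H$. Consequently,

$$\delta\le\dim H. \tag{4}$$

### 4.4. Quadratic forms preserved by the change of variables

Take any complex linear combination of the components of $f(s)=\check f(t)$ and subtract its value at the base point. This gives an identity

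$$\ell(s)+a(s,s)=\ell(t)+b(t,t), \tag{5}$$

where $\ell$ is linear and $a,b$ are symmetric bilinear forms. Comparing second-order terms yields

$$a(v,v)-b(v,v)=\ell(h_2(v)). \tag{6}$$

Let $D\subset E^*$ be the space of forms $\ell$ that occur in (5). Let $Q$ be the space of all symmetric bilinear forms $q$ such that

$$q(m,h(m))=0\quad\text{for all } m \text{ near } 0. \tag{7}$$

**Lemma 3.** $R\le\dim D+\dim Q-(M-\dim H)$.

**Proof** Since $f$ has no constant term, the pairs $(\ell,a)$ form a space of dimension $R$. Thus $R=\dim D+\dim Q_0$, where $Q_0$ consists of the forms $a$ that occur with $\ell=0$. For these forms, (6) gives $a=b$, and (5) becomes $2a(m,h)=0$. Hence $Q_0\subset Q$.

The bilinear model contains no squares, so $a(e_j,e_j)=0$ for every canonical basis vector $e_j$. On the other hand, $Q$ contains all symmetric forms on $E/H$, and $M-\dim H$ of the vectors $e_j$ form a basis of that quotient. The conditions $q(e_j,e_j)=0$ therefore have rank at least $M-\dim H$ on $Q$. $\blacksquare$

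The next lemma is stated in a form that can be applied to quotients of $E$.

**Lemma 4.** *Let $m,h$ be holomorphic maps from a connected complex manifold to a vector space $E'$ of dimension $d$, where $m$ is a submersion. Let $H'$ be the span of the values of $h$, and let $Q'$ be a space of symmetric bilinear forms with $q(m,h)=0$ identically.*

*(a) If $\dim H'\ge k$ and $0\le k\le(d+1)/2$, then*

$$\dim Q'\le\binom{d-k+1}{2}+\binom k2.$$

*In particular, $\dim Q'\le\tau(d)$ if $\dim H'\ge d/2$.*

*(b) If $\dim H'>d/2$ and $\dim Q'>\tau(d-1)$, then at a generic point the space*

$$\kappa(m)=\{v:q(m,v)=0\ \text{for all }q\in Q'\}$$

*is the line spanned by $h$.*

**Proof** (a) We use induction on $k$. The case $k=0$ is trivial, so let $k\ge1$. If $m$ and $h$ are everywhere dependent, then $q(m,m)=0$ on an open set, and $Q'=0$.

Otherwise, let $m_1,h_1$ be their values at a generic point. The linear form $q(m_1,\cdot)$ vanishes at $h_1$. The condition $q(m_1,\cdot)=0$ thus defines a subspace of $Q'$ of codimension at most $d-1$. For $q$ in this subspace, differentiating $q(m,h)=0$ gives $q(\cdot,h_1)=0$, because $m$ is a submersion. These forms therefore descend to $E'/\langle m_1,h_1\rangle$.

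If $H'\ne E'$, then $m_1\notin H'$, so the image of $H'$ in the quotient has dimension at least $k-1$. If $H'=E'$, that image has dimension $d-2\ge k-1$. By induction,

$$\dim Q'\le d-1+\binom{d-k}{2}+\binom{k-1}{2}=\binom{d-k+1}{2}+\binom k2.$$

For $k=\lceil d/2\rceil$, this equals $\tau(d)$.

(b) Suppose that $\kappa(m)$ has generic dimension at least two. Locally, choose a holomorphic section $g$ of $\kappa(m)$ that is independent of $h$. Since $Q'\ne0$, generically $m\notin\kappa(m)$. Imposing $q(m_1,\cdot)=0$ now costs at most $d-2$ dimensions, and the remaining forms descend to $E'/\langle m_1,h_1,g_1\rangle$. The image of $H'$ either fills this quotient or has dimension at least $\dim H'-2\ge(d-3)/2$. Part (a) gives $\dim Q'\le d-2+\tau(d-3)=\tau(d-1)$, a contradiction. $\blacksquare$

### 4.5. Bound on the loss

Lemma 4(a) is sufficient for small losses. For large losses it only gives $\dim D+\dim Q\le M+\tau(M)$, and the following sharper result is needed.

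**Lemma 5.** *If $\dim H>M/2$, then $\dim D+\dim Q\le\tau(M+1)+1$. If $H=E$, then $\dim D+\dim Q\le\tau(M+1)$.*

**Proof** See Appendix B. $\blacksquare$

**Theorem 1.** *Under Assumptions 1 and 2, if $R>\lfloor(M+1)^2/4\rfloor$, then the loss of every exact factorization satisfies*

$$\delta<M/2\qquad\text{and}\qquad\delta(M-\delta)\le\widetilde M-R. \tag{8}$$

**Proof** Let $k=\dim H$. If $k>M/2$, Lemmas 3 and 5 give $R\le\tau(M+1)$, both when $k<M$ and when $k=M$. Hence $k\le M/2$. Lemmas 3 and 4(a) then yield

$$R\le M+\binom{M-k+1}{2}+\binom k2-(M-k)=\widetilde M-k(M-k).$$

Since $\widetilde M-R<\tau(M)$, we have $k<\lfloor M/2\rfloor$. The result follows from (4), because $k(M-k)$ increases on $[0,M/2]$. $\blacksquare$

## 5. Spurious solutions

### 5.1. Mixtures that attain the bound

Fix $N>(M+2)\widetilde M$ and $M\le R\le\widetilde M$. Define the *worst-case loss* $\Delta(M,R)$ as the smallest integer with the following property. For every mixing matrix of rank $R$ that meets Assumption 1, and for almost every $S$, all exact factorizations have loss at most $\Delta(M,R)$.

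**Theorem 2.** *For all $M\ge2$,*

$$\Delta(M,R)=\begin{cases}\max\{k\in\mathbb Z:\ 0\le k\le M/2,\ k(M-k)\le\widetilde M-R\}&\text{if }R>\lfloor(M+1)^2/4\rfloor,\\[2pt] M&\text{if }R\le\lfloor(M+1)^2/4\rfloor.\end{cases}$$

*At each rank, one mixing matrix attains this loss for almost every $S$.*

**Proof** Theorem 1 gives the upper bound. The examples below use the fact that distinct Laurent monomials remain linearly independent when evaluated at sufficiently many generic samples. Here, $2M+1$ samples are enough.

First let $R>\tau(M+1)$, and let $k$ be the stated maximum, so that $2k<M$. Name the sources $y_1,\dots,y_k,z_1,\dots,z_{M-k}$ and set

$$\hat z_j=z_j,\qquad \hat y_i=y_i+z_{k+1}z_i. \tag{10}$$

Consider the following observations: the $M$ sources, all products $z_iz_j$ with $i<j$, and the expressions $z_iy_j-z_jy_i$ with $i<j\le k$. They are linearly independent, and their number is

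$$M+\binom{M-k}{2}+\binom k2=\widetilde M-k(M-k)\ge R.$$

All of them are bilinear mixtures of the estimates (10), since

$$y_i=\hat y_i-\hat z_{k+1}\hat z_i,\qquad z_iy_j-z_jy_i=\hat z_i\hat y_j-\hat z_j\hat y_i.$$

Keep $R$ of them, including the $M$ sources. The mixing function is then injective, and the loss of (10) is $k$.

Now let $R\le\tau(M+1)$. Put $p=\lfloor(M+1)/2\rfloor$, name the sources $u,y_1,\dots,y_p,z_1,\dots,z_{M-1-p}$, and set

$$\hat u=1/u,\qquad \hat y_i=uy_i,\qquad \hat z_j=z_j/u. \tag{11}$$

Then

$$y_i=\hat u\hat y_i,\qquad uy_i=\hat y_i,\qquad y_iz_j=\hat y_i\hat z_j.$$

These are $p(M+1-p)=\tau(M+1)$ independent observations. Keep $R$ of them, including all $y_i$, the product $uy_1$ and all $y_1z_j$. These $M$ observations determine the sources whenever $y_1\ne0$, so Assumption 1 holds. The constant, the sources and the estimates (11) are distinct Laurent monomials. The loss is therefore $M$. $\blacksquare$

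Multiplying both mixing matrices on the left by any matrix of full column rank gives examples with arbitrarily many observations. In example (11), both mixing matrices are nonnegative, and positive sources yield positive estimates. Nonnegativity constraints therefore do not prevent total loss.

### 5.2. Insufficiency of third-order independence

We now return to full rank and to the second condition of [3]. The following sources are special, and do not meet Assumption 2.

**Theorem 3.** *For every $M\ge2$, there are nonnegative sources and a nonnegative mixing matrix such that $X$ has rank $\widetilde M$ and all monomials of degree at most three in the sources are linearly independent, but $X$ has a nonnegative exact factorization with nonzero loss. This loss is $M$ if $M\ge3$.*

**Proof** Use the following samples:

- the zero vector, and $e_j,\ 2e_j,\ 3e_j$ for every $j$;
- $2e_j+2e_k,\ \ e_j+\frac72e_k,\ \ \frac72e_j+e_k$ for every $j<k$;
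- $e_j+e_k+e_l$ for every $j<k<l$.

Suppose that a polynomial of degree at most three vanishes at all of them. Its restriction to each axis has four zeros, and thus vanishes. Its restriction to each coordinate plane is then $s_js_k$ times an affine function that vanishes at three noncollinear points, and so vanishes too. Only the monomials $s_js_ks_l$ remain, and the last samples cancel their coefficients. This proves independence.

Define

$$t_j=s_j\Big(1+\sum_{k\ne j}s_k\Big).$$

At each sample, $t_jt_k=9s_js_k$ for all $j\ne k$. Thus $\phi(t(n))=G\phi(s(n))$, where $G$ is nonnegative and triangular, with diagonal entries $1$ and $9$. Take $\widetilde A=G$ and $\check A=I$. Then $X$ has rank $\widetilde M$, and $(\check A,T)$ is an exact factorization.

By the independence just proved, $\sum_jc_jt_j$ belongs to $\mathcal L(S)$ exactly when $c_j+c_k=0$ for all $j\ne k$. The loss is therefore $1$ for $M=2$ and $M$ for $M\ge3$. $\blacksquare$

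Arbitrarily many further samples may be added on the hyperbolas $(1+s_j)(1+s_k)=9$ of the coordinate planes.

## 6. Extension to full linear-quadratic mixtures

We now include the squares $s_j^2$ in $\phi$, both in the mixture and in the factorization. The full rank becomes $\widetilde M'=M(M+3)/2$. This model always has linear indeterminacies [3], but these do not contribute to the loss. Define $\Delta'(M,R)$ as in Section 5.1, for $M\le R\le\widetilde M'$ and $N>(M+2)\widetilde M'$.

**Theorem 4.** *For all $M\ge2$,*

$$\Delta'(M,R)=\begin{cases}\max\{k\in\mathbb Z:\ 0\le k\le M/2,\ k(M+1-k)\le\widetilde M'-R\}&\text{if }R\ge\tau(M+1)+2,\\ M-1&\text{if }R=\tau(M+1)+1,\\ M&\text{if }R\le\tau(M+1).\end{cases}$$

**Proof** Lemmas 1 and 2 hold with $\widetilde M'$ in place of $\widetilde M$. Lemmas 4 and 5 do not use the absence of squares. Lemma 3 becomes $R\le\dim D+\dim Q$. By Lemma 5, $H\ne E$ if $R>\tau(M+1)$, and $\dim H\le M/2$ if $R\ge\tau(M+1)+2$. For $k=\dim H\le M/2$, Lemma 4(a) gives $R\le\widetilde M'-k(M+1-k)$. This proves the upper bounds.

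For the first range, use (10) with $z_1$ in place of $z_{k+1}$, and add the observations $z_j^2$. This gives $\widetilde M'-k(M+1-k)$ observations with loss $k$, of which we keep $R$ as before. For the third range, use (11).

For the middle rank, take sources $u,y_i,z_j$, with $\lceil(M-1)/2\rceil$ sources $y_i$ and $\lfloor(M-1)/2\rfloor$ sources $z_j$. The $\tau(M+1)+1$ observations

$$u,\quad u^2,\quad uy_i,\quad z_j,\quad y_iz_j$$

determine the sources whenever $u\ne0$. They are linear-quadratic mixtures of the estimates $u,\ uy_i,\ z_j/u$, whose loss is $M-1$. $\blacksquare$

## 7. Conclusion and future work

For invertible noiseless mixtures of sufficiently many generic samples, we determined the worst-case loss of bilinear and linear-quadratic matrix factorization at every rank. In both models, the rank $\lfloor(M+1)^2/4\rfloor$ is the largest at which all source dimensions can be lost. Above it, the guarantee holds whichever interactions are missing from the mixture.

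Our source assumption is generic, whereas that of [3] is explicit, so Theorem 1 does not contain the result of [3]. Theorem 3 shows that this explicit condition cannot simply be lowered by one order. Our sample requirement is about $M^3/2$, and we do not claim that it is optimal. Its smallest value, the effect of noise and the case of an overestimated number of sources are left for future work.

## Appendix A. Earlier analyses and origin of the tools

The closest result is [3], which treats full rank. Ahuja et al. [1] prove affine identifiability of polynomial mixing functions whose coefficient matrix has full column rank, for sources whose support has nonempty interior, and give a variant for sparse polynomials. Kervazo et al. [7] allow missing interactions, but require nonnegativity and observations in which each source appears alone. Generic uniqueness of structured factorizations is studied in [4]. We are not aware of an earlier determination of the worst-case loss as a function of the rank.

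The dimension count in Lemma 1 is of a standard type; see for example [6]. The induction in Lemma 4 follows the tangential projection arguments of Terracini and Zak [2], [10]. The inequality $R\le\widetilde M-k(M-k)$ can also be deduced from Castelnuovo's bound, which states that a nondegenerate irreducible projective variety of codimension $k$ lies on at most $\binom{k+1}{2}$ independent quadrics [11]. That inequality is vacuous for $k=M$ and does not locate the jump, which is the purpose of Lemma 5. The proof of (B.6) below is related to the stationarity argument of [9]. Finally, for two sources, Theorem 3 is related to the study of intersections of Veronese surfaces in [5].

## Appendix B. Proof of Lemma 5

Assume that

$$\dim H>M/2,\qquad \dim D+\dim Q>\tau(M+1). \tag{B.1}$$

We prove that $\dim D+\dim Q=\tau(M+1)+1$ and that $H\ne E$.

Write $vw$ for the commutative bilinear product on $E$ defined by $v^2=h_2(v)$. This product need not be associative. Since $\dim D\le M$, we have $\dim Q>\tau(M-1)$. Lemma 4(b) shows that $\kappa(m)=\langle h(m)\rangle$ generically. The lowest-order term of (7) is $q(m,m^2)=0$. Therefore

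$$\kappa(m)=\langle m^2\rangle\quad\text{for generic }m. \tag{B.2}$$

In particular, $h(m)$ is proportional to $m^2$, and the squares span $H$. Polarization gives

$$q(v,ww')+q(w,w'v)+q(w',vw)=0\qquad(q\in Q). \tag{B.3}$$

For generic $\xi\in E$, let $Q_\xi=\{q\in Q:q(\xi,\cdot)=0\}$. By (B.2), it has codimension $M-1$ in $Q$. By (B.3), the common kernel of its forms is closed under the product, and

$$q(m,\xi m)=0\qquad(q\in Q_\xi). \tag{B.4}$$

Since $\dim H\ge2$, there are two possibilities. Either the components of $m^2$ have no common factor, or

$$m^2=\lambda(m)Jm, \tag{B.5}$$

where $\lambda$ is a nonzero linear form and $J$ is a linear map with image $H$. In the first case, the cone $\{m:m^2=0\}$ has codimension at least two. In the second, $q(Jv,w)=-q(v,Jw)$ for all $q\in Q$.

### B.1. Exclusion of involutions

Suppose that (B.5) holds and that $J^2$ is a nonzero multiple of the identity. After rescaling, $J$ has eigenvalues $1$ and $-1$, with eigenspaces of dimensions $M_1$ and $M_2$. Every $q\in Q$ vanishes on each eigenspace, so $\dim Q\le M_1M_2$, and $M_1,M_2\ge1$. By (B.1),

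$$\dim D>\tau(M+1)-M_1M_2\ge\max(M_1,M_2).$$

Write $s=(s',s'')$ according to the two eigenspaces. Then $D$ contains a nonzero form $\ell_1$ that depends only on $s'$, and a nonzero form $\ell_2$ that depends only on $s''$.

We have $h(m)=\mu(m)Jm$, where $\mu$ is holomorphic because the components of $Jm$ have no common factor. It vanishes at $0$ but not identically. Thus

$$t=(us',\,s''/u),\qquad u=\frac{2+\mu}{2-\mu}.$$

Restrict to a generic ray $s=\epsilon s^0$, along which $u$ is nonconstant. The identities (5) associated with $\ell_1$ and $\ell_2$ become

$$(u-1)\ell_1(s^0)+\epsilon\Pi_1(u)=0,\qquad(u^{-1}-1)\ell_2(s^0)+\epsilon\Pi_2(u)=0,$$

where $\Pi_1,\Pi_2$ are linear combinations of $u^2,1,u^{-2}$. Eliminating $\epsilon$ gives

$$-u\,\ell_1(s^0)\Pi_2(u)=\ell_2(s^0)\Pi_1(u)$$

for infinitely many values of $u$. The left side is odd in $u$ and the right side is even, so $\Pi_1=0$. The first identity then gives $u=1$ along the ray, a contradiction.

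### B.2. First bound

We show that $\dim Q_\xi\le\tau(M-3)$ for generic $\xi$.

Suppose first that (B.5) holds. If $J^2=\alpha J+\beta I$ for some scalars $\alpha,\beta$, then

$$q(Jv,Jw)=-\alpha\,q(v,Jw)-\beta\,q(v,w).$$

The form $q(v,Jw)$ is skew-symmetric and the other two are symmetric, so $\alpha\,q(v,Jw)=0$. If $\alpha\ne0$, then $H\subset\kappa(m)$, contrary to (B.2). If $\alpha=\beta=0$, then $\dim H\le M/2$. The remaining case was excluded in Section B.1.

Hence $\xi,J\xi,J^2\xi$ are independent for generic $\xi$. They lie in the common kernel of $Q_\xi$. In the quotient by these vectors, the image of $H$ is either the whole space or has dimension at least $\dim H-2\ge(M-3)/2$. Lemma 4(a) gives the claim.

Suppose now that the components of $m^2$ have no common factor and that $\dim Q_\xi>\tau(M-3)$. Apply Lemma 4(b) in $E/\langle\xi,\xi^2\rangle$, where the image of $H$ has dimension greater than $(M-2)/2$. By (B.4), $\xi m\in\langle\xi,\xi^2,m^2\rangle$ for generic pairs $(\xi,m)$. Since $Q_\xi\ne0$, the four vectors $\xi,\xi^2,m,m^2$ are independent. Exchanging $\xi$ and $m$ therefore yields

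$$\xi m=\alpha\xi^2+\beta m^2$$

for some scalars $\alpha,\beta$. Equation (B.3) gives

$$q(m,\xi^2)+2\beta\,q(\xi,m^2)=0,\qquad q(\xi,m^2)+2\alpha\,q(m,\xi^2)=0.$$

By (B.2), some $q\in Q$ has $q(m,\xi^2)\ne0$. Thus $4\alpha\beta=1$, and

$$(2\alpha\xi-m)^2=(1-4\alpha\beta)m^2=0.$$

A generic plane then contains a nonzero vector with zero square. This is impossible for a cone of codimension at least two.

In both cases, we obtain $\dim Q\le M-1+\tau(M-3)=\tau(M-1)+1$. Together with (B.1), this forces

$$D=E^*,\qquad\dim Q=\tau(M-1)+1,\qquad\dim Q_\xi=\tau(M-3).$$

In particular, $\dim D+\dim Q=\tau(M+1)+1$.

### B.3. Exclusion of total loss

Assume in addition that $H=E$. Substitute $s=m-h/2$ and $t=m+h/2$ in (5), and use (6). Since $D=E^*$, the resulting identities combine into

$$h=m^2+\tfrac14h^2-B(m,h),$$

where $B:E\times E\to E$ is bilinear. On a generic ray $m=\epsilon\xi$, we have $h=\epsilon^2\mu(\epsilon)\eta$, with $\eta=\xi^2$ and $\mu(0)=1$. Modulo $\langle\eta\rangle$, this identity reads

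$$\tfrac14\epsilon\,\mu(\epsilon)\,\eta^2\equiv B(\xi,\eta).$$

Its right side does not depend on $\epsilon$, so $\eta^2\in\langle\eta\rangle$.

If (B.5) held, $J$ would be invertible and $\eta^2=\lambda(\xi)^2\lambda(J\xi)J^2\xi$. Then $J^2\xi$ would be proportional to $J\xi$, so $J$ would be scalar and $Q=0$. Hence the components of $m^2$ have no common factor.

Let $c$ be the dimension of $\{q(\eta,\cdot):q\in Q\}$ at a generic square $\eta$. We claim that

$$\dim Q\le c+(c-1)+\dots+1\le c^2. \tag{B.6}$$

If $c=0$, then $Q=0$, because the squares span $E$. Otherwise, impose $q(\eta_1,\cdot)=0$ at a generic square $\eta_1$, which costs $c$ dimensions. At another generic square $\eta$, the remaining forms all satisfy $q(\eta,\eta_1)=0$. The original forms do not all satisfy this, again because the squares span $E$. Thus $c$ decreases by at least one. Repeating the argument proves (B.6).

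It now suffices to show that $2c\le M-1$, since (B.6) then contradicts $\dim Q>\tau(M-1)$.

Let $r$ be the generic dimension of $\xi E=\{\xi v:v\in E\}$. It is also the dimension of the set of squares. By (B.3),

$$q(\eta,v)=-2q(\xi,\xi v). \tag{B.7}$$

The right side vanishes whenever $\xi v\in\langle\eta\rangle$, so $c\le r-1$.

*First case: $q(\eta,\eta)=0$ for all $q\in Q$ and all squares $\eta$.* Differentiation gives $q(\eta,\xi v)=0$ for every $v$. Hence $c\le M-r$, and $2c\le M-1$.

*Second case: $q(\eta,\eta)\ne0$ for some $q\in Q$ and generic $\eta$.* Since $q(\eta,\eta^2)=0$ and $\eta^2\in\langle\eta\rangle$, we get $\eta^2=0$. All squares thus lie in a cone of codimension at least two, so $r\le M-2$.

Differentiating $(\xi^2)^2=0$ gives $\eta(\xi v)=0$ for all $v$. Put $\zeta=\xi\eta$. By (B.7), $q(\xi,\zeta)\ne0$ for some $q$, so $\zeta\notin\langle\eta\rangle$. Moreover, $\xi\notin\xi E$, because multiplication by $\eta$ annihilates $\xi E$ but sends $\xi$ to $\zeta\ne0$. The vectors $\xi,\eta,\zeta$ are therefore independent. They span a subspace $K$ of the common kernel of $Q_\xi$.

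We show that $r\le2$. This is already known if $M\le4$. If $M\ge5$, then $\dim Q_\xi=\tau(M-3)>\tau(M-4)$, and Lemma 4(b) applies in $E/K$. By (B.4), $\xi m$ is a multiple of $m^2$ modulo $K$, for generic $m$. If this multiple were generically nonzero, all squares would lie in

$$\xi E+K=\xi E+\langle\xi\rangle.$$

That space has dimension at most $M-1$, whereas the squares span $E$. Hence $\xi E\subset K$. Since $\xi\notin\xi E$, we obtain $r\le2$.

Finally, $c\le r-1\le\min(1,M-3)$, which gives $2c\le M-1$. Both cases are thus contradictory, and $H\ne E$. $\blacksquare$
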